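# Stronger 1/2-Integral Relaxations for the General Factor Problem

Claude

*Autonomous unpublished manuscript*

**Abstract**

Carr and Parekh gave a 1/2-integral relaxation for the general factor problem with gaps of length at most one. The fractional edges of its extreme points form vertex-disjoint cycles. For unit capacities we show that any prescribed family of fractional components can be cut off without losing 1/2-integrality, if components may be closed trails visiting each vertex at most twice. The formulation is compact when the forbidden components have bounded size and use only vertices of bounded degree. In particular, for each fixed $\varepsilon>0$, every instance has a compact 1/2-integral relaxation whose extreme points have at most $\varepsilon|E|$ fractional components. We also prove that compactness is lost if closed trails are replaced by cycles, or if the degree bound is dropped.

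## 1 Introduction

A *general factor* of a graph $G=(V,E)$ is a subgraph in which the degree of each vertex $v$ belongs to a prescribed set $A_v$. We consider the case studied by Lovász [8] and Cornuéjols [4], in which no $A_v$ has a gap of length two or more. Dudycz and Paluch [6] and Kobayashi [7] showed that an optimal factor can then be found in polynomial time, and Shao and Xu [14] gave a strongly polynomial algorithm. The convex hull of the factors nevertheless has no compact formulation in general, by Rothvoss's theorem on perfect matchings [13]. It is therefore natural to ask how nearly integral a compact relaxation can be.

Carr and Parekh [1] gave a relaxation, compact for unit capacities, whose extreme points are 1/2-integral and are fractional only on vertex-disjoint cycles. These cycles may be short and numerous: every edge may lie on a fractional triangle. When all $A_v=\{1\}$, Cornuéjols and Pulleyblank [5] showed how to cut off the fractional triangles while keeping 1/2-integrality. In the same setting Pap [11] gave an implicit description, with large coefficients, for any family of forbidden odd cycles. We know of no corresponding result for general factors.

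Our main result, Theorem 7, extends the Carr–Parekh theorem for unit capacities to a family of relaxations ranging from theirs to the integer hull. Call a closed trail that visits no vertex more than twice a *ring*. For every family $\mathcal C$ of rings we give an explicit 1/2-integral relaxation whose fractional components are rings outside $\mathcal C$. It is compact if the members of $\mathcal C$ have bounded size and their vertices have bounded degree. For graphs of bounded degree and any fixed $k$, this gives a relaxation of linear size in which every fractional component has more than $k$ vertices. For arbitrary graphs and fixed $\varepsilon>0$, it gives a compact relaxation with at most $\varepsilon|E|$ fractional components. Theorems 9 and 10 show that compactness requires both the passage from cycles to rings and a restriction on degrees.

The relaxation uses consistent local distributions, as in the hierarchy of Sherali and Adams [15]. Mömke [10] recently used such distributions, together with the structure of a minimal family of indispensable constraints, to describe the cone of feasible directions at a triangle-free 2-matching. Our proof also examines a minimal obstruction, and shows that it is metrically close to a tree.

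### 1.1 Preliminaries

The graph $G$ is a loopless multigraph without isolated vertices. We write $\delta(v)$ for the edges at $v$, $\nabla(S)$ for the edges meeting $S$, and $x(F)=\sum_{e\in F}x_e$. Each $A_v\subseteq\{0,\dots,|\delta(v)|\}$ is nonempty, with minimum $a_v$ and maximum $b_v$. The gap condition says that $d-1,d+1\in A_v$ for every integer $d\in[a_v,b_v]\setminus A_v$.

Capacities are 1 throughout. Finite integer bounds $l_e\le x_e\le u_e$ can be modelled by $u_e-l_e$ parallel edges and a shift of the sets $A_v$. Summing the copies preserves 1/2-integrality, but degrees, rings and sizes then refer to the expanded graph.

The *extension complexity* of a polytope is the least number of inequalities in a linear system that projects onto it. A formulation is *compact* if it has polynomial size.

## 2 Strengthening the relaxation

The Carr–Parekh polytope $\mathcal{GF}$ consists of the $x\in[0,1]^E$ that satisfy, for every $v$,
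$$a_v\le x(\delta(v))\le b_v,\qquad \sum_{e\in U}(1-x_e)+x(\delta(v)\setminus U)\ge1\quad\text{for } U\subseteq\delta(v),\ |U|\notin A_v .$$
Its extreme points are 1/2-integral, and their fractional edges form vertex-disjoint cycles [1, Theorem 4].

A *state* at $v$ is a vector $z\in\{0,\frac12,1\}^{\delta(v)}$ of one of two kinds:

- $z$ is integral and its *degree* $z(\delta(v))$ belongs to $A_v$; or
- $z$ has exactly two or four entries $\frac12$, and its degree lies in $[a_v,b_v]$.

We regard a ring as a connected subgraph whose degrees are all 2 or 4. A *half-factor* is a vector on $E$ that restricts to a state at every vertex. The components of its fractional edges are rings, which we call *its rings*. It is *$\mathcal C$-free* if none of its rings belongs to $\mathcal C$. Every general factor is a $\mathcal C$-free half-factor.

Fix $k\ge1$ and a family $\mathcal C$ of rings, each with at most $k$ vertices. Let $G_{\mathcal C}$ be their union. Let $\mathcal S$ consist of the nonempty vertex sets of $G_{\mathcal C}$ whose members are pairwise at distance at most $8k$ in $G_{\mathcal C}$. For $S\in\mathcal S$, let $\Omega_S$ be the set of vectors on $\nabla(S)$ that restrict to a state at each $v\in S$ and in which no $C\in\mathcal C$ with $V(C)\subseteq S$ is a component of the fractional edges. Let $P_v$ be the convex hull of the integral states at $v$.

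We define $\mathcal{GF}(\mathcal C)$ to be the set of $x\in\mathbb R^E$ for which there are probability distributions $\mu_S$ on $\Omega_S$, for $S\in\mathcal S$, such that
$$x|_{\delta(v)}\in P_v\qquad\text{for all } v\in V, \tag{1}$$
$$\text{the marginal of }\mu_S\text{ on }\nabla(S')\text{ is }\mu_{S'}\qquad\text{for all }\emptyset\ne S'\subset S\in\mathcal S, \tag{2}$$
$$\text{the mean of }\mu_S\text{ is }x|_{\nabla(S)}\qquad\text{for all } S\in\mathcal S. \tag{3}$$
These conditions are linear in $x$ and $\mu$. We count them in Section 4.

**Lemma 1.** *Every $\mathcal C$-free half-factor lies in $\mathcal{GF}(\mathcal C)$. Moreover $\mathcal{GF}(\mathcal C)\subseteq\mathcal{GF}$, with equality when $\mathcal C=\emptyset$.*

*Proof.* Take a fractional state of degree $d$ and pair its fractional entries arbitrarily. If $d\in A_v$, round the two entries of every pair in opposite directions. If $d\notin A_v$, round the two entries of one chosen pair in the same direction, and those of any other pair in opposite directions. Each pair can be rounded in two ways, and every outcome is an integral state, of degree $d$ in the first case and $d\pm1$ in the second. Thus every state lies in $P_v$. A $\mathcal C$-free half-factor therefore satisfies (1), and point masses satisfy (2) and (3).

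Condition (1) implies the inequalities of $\mathcal{GF}$. Conversely, the extreme points of $\mathcal{GF}$ are half-factors by [1, Theorem 4], so they lie in $\mathcal{GF}(\emptyset)$. □

## 3 1/2-Integrality

We will cut edges one at a time, so we need instances with dangling edges. Each edge $e$ has two *ends* $h,\bar h$, one at each of its vertices, and we write $e=h\bar h$. The unit vector of an end $h$ is $\chi_h$.

A *fragment* is a subgraph $I=(V_I,E_I)$ of $G$. Its ends are all the ends of $G$ at vertices of $V_I$, and an end is *loose* if its edge is not in $E_I$. A *labelling* of $I$ is a vector $X$ on its ends that gives a state at each vertex. A vector is *consistent* on $e=h\bar h$ if $X_h=X_{\bar h}$, and we then write $X_e$ for this value.

A *configuration* of $I$ is a labelling that is consistent on $E_I$, is integral on the loose ends, and has none of its rings in $\mathcal C$. The configurations of $G$ are the $\mathcal C$-free half-factors. For $e=h\bar h\in E_I$, an *$h$-configuration* is a configuration of $I-e$ with value 1 on $h$ and 0 on $\bar h$. Thus the configurations of $I-e$ are the $h$-configurations, the $\bar h$-configurations, and the configurations of $I$ that are integral on $e$.

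Two states at $v$ are *alike* if they are equal, or if both are integral and their degrees $d\le d'$ have equal parity and satisfy $d,d+2,\dots,d'\in A_v$. We write $X\sim Y$ if two labellings are alike at every vertex. This is an equivalence relation.

Suppose $X\sim Y$. Give each end on which they differ the sign of $Y-X$. There is an even number of these ends at each vertex. A *good pairing* pairs them at each vertex, using as many pairs of opposite signs as possible. To *switch* an end is to replace its value $z$ by $1-z$.

**Lemma 2.** *Let $X\sim Y$ be configurations of $I$, with a good pairing. Switching any set of pairs in $X$ gives a labelling alike to $X$. The pairs and the edges of $I$ link the differing ends into closed trails and trails joining two loose ends. If $X'$ arises from $X$ by switching one such trail, then $X'$ and $X+Y-X'$ are configurations.*

*Proof.* At each vertex, a pair either preserves the degree or moves it by 2 towards the degree in $Y$. This proves the first assertion. On an edge of $I$, the configurations differ at both ends or at neither, which gives the trails. Switching whole trails preserves consistency and leaves the fractional ends unchanged. □

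We also need vectors that may violate one degree condition. A *draft at $v$* is a vector $M$ that has 0/1 values at $v$ and satisfies every requirement on a configuration of $I$, except that its degree $d(M)$ at $v$ is unrestricted. It is *low* if $d(M)+1\in A_v$, and *high* if $d(M)-1\in A_v$.

For a labelling consistent on $E_I$, a *piece* is a component of the graph formed by the vertices with fractional states and the fractional edges of $E_I$.

**Lemma 3.** *(a) Let $X$ be a labelling consistent on $E_I$, and let $K$ be a piece with a fractional loose end. Then $X=(U+U')/2$ for labellings $U\sim U'$ that are consistent on $E_I$, integral at the vertices of $K$, and equal to $X$ elsewhere.*

*(b) Let $X$ be an extreme point of the convex hull of the configurations of $I$, and let $X_h=\frac12$ for an end $h$ at $v$. Then $X=(U+U')/2$ for an $h$-configuration $U$ and an $\bar h$-configuration $U'$, which are alike and differ exactly on the ring through $h$. Moreover $R=U-\chi_h$ is a low draft at $v$, $R'=U'+\chi_h$ is a high draft at $v$, and $R+R'=2X$.*

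*Proof.* (a) Attach the fractional loose ends of $K$ to a new vertex and take an Euler tour. The tour pairs the fractional ends at each vertex of $K$ and splits them into trails between loose ends. Round the first end of each trail arbitrarily. Continue along the trail, keeping edges consistent and treating pairs as in Lemma 1. This gives $U$, and we put $U'=2X-U$. At each vertex of $K$ the two degrees are admissible and differ by 0 or 2.

(b) Let $e=h\bar h$. A ring stays connected when an edge is deleted, so (a), applied in $I-e$, rounds the whole ring. If $U$ and $U'$ were consistent on $e$, they would be configurations of $I$, and $X$ would not be extreme. The assertions about $R$ and $R'$ follow from the definitions. □

Now put a linear cost $c$ on the ends. Let $\gamma$ be the least cost of a configuration of $I$, and $\gamma_h$ the least cost of an $h$-configuration, with $\min\emptyset=\infty$. An edge $h\bar h\in E_I$ is *critical* if $\gamma_h+\gamma_{\bar h}<2\gamma$. A fragment is *critical* if it is connected, has an edge, and has only critical edges. A cost is *generic* if its coordinates are linearly independent over $\mathbb Q$.

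We modify costs in two ways. *Shifting* on $h\bar h$ adds a number to $c_h$ and subtracts it from $c_{\bar h}$. This preserves $\gamma$ and $\gamma_h+\gamma_{\bar h}$. *Pinning* a loose end adds a large penalty for deviating from a prescribed value.

Say that $I$ has the *exchange property* if the following holds: whenever $X$ and $Y$ are the only optimal configurations for some cost, and they differ on at least two loose ends, we have $X\sim Y$. By Lemma 2, such $X$ and $Y$ then differ on a single trail, and hence on exactly two loose ends. For integral factors this property is closely related to the local optimality theorems of [6, 7]. The device of considering exactly two optima is used in [3, 14].

The next two lemmas establish the exchange property and the structure of critical fragments together.

**Lemma 4.** *Let $I$ be critical for a generic cost, and suppose that $I-e$ has the exchange property for every $e\in E_I$. Let $Z_h$ be the cheapest $h$-configuration. Then:*

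*(a) For $e=h\bar h\in E_I$, the vectors $Z_h$ and $Z_{\bar h}$ differ exactly on a ring $T_h=T_{\bar h}$ of $I$ through $e$, and $T_h\in\mathcal C$.*

*(b) All the $Z_h$ are integral and alike, and they agree on the loose ends of $I$.*

*(c) Every vertex $v$ has a non-loose end $g(v)$ such that, for either end $h$ of any edge of $I$ at $v$, the vectors $Z_h$ and $Z_{g(v)}$ agree at all vertices outside $T_h\cup T_{g(v)}$.*

*(d) An optimal configuration of $I$ either agrees with the $Z_h$ on all loose ends of $I$, or is alike to them and differs from them on exactly one loose end of $I$.*

*Proof.* After a shift, $Z_h$ and $Z_{\bar h}$ are the only optimal configurations of $I-e$. So they are alike and differ on a single trail from $h$ to $\bar h$. Adding $e$ gives a closed trail $T_h$, at whose vertices both are integral.

Fix $v$ and consider drafts at $v$. For an end $f$ at $v$, an *$f$-couple* is a low draft $M$ with $M_f=0$ together with a high draft $N$ with $N_f=1$. Its cost is
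$$c(M)+c(N)=c(M+\chi_f)+c(N-\chi_f).$$
If $f$ is loose, the two vectors on the right are configurations, so the cost is at least $2\gamma$. Otherwise they are an $f$-configuration and an $\bar f$-configuration. The cheapest $f$-couple is then $(Z_f-\chi_f,\,Z_{\bar f}+\chi_f)$, and it costs less than $2\gamma$. Let $(M,N)$ be a cheapest couple over all ends at $v$, say a $g$-couple, and put $g(v)=g$. The end $g$ is not loose.

We claim that the cheapest low draft $M^*$ and the cheapest high draft $N^*$ both belong to $\{M,N\}$. Complementing all values and degree sets and negating $c$ exchanges low with high, so we may assume $c(M)<c(N)$. Then $c(M)<\gamma$, so a draft $L$ with $c(L)\le c(M)$ has $d(L)\notin A_v$. Hence
$$c(L)\le c(M)\ \text{ and }\ a_v\le d(L)\le b_v\quad\Longrightarrow\quad L\text{ is both low and high}. \tag{4}$$

Suppose $M^*\ne M$. Then $M^*\ge N$ on all ends at $v$, since otherwise $(M^*,N)$ is a cheaper couple. Thus $a_v<d(N)\le d(M^*)<b_v$, and $M^*$ is high by (4). Now $(M,M^*)$ is a cheaper $g$-couple, a contradiction.

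Suppose $N^*\notin\{M,N\}$. Then $N^*\le M$ at $v$, since otherwise $(M,N^*)$ is a cheaper couple. Thus $a_v<d(N^*)\le d(M)<b_v$. By (4), $M$ is high, so $c(N^*)<c(M)$. By (4) again $N^*$ is low, contrary to $M^*=M$. This proves the claim.

We next observe:
$$\text{every labelling obtained from $M$ or $N$ by switching one end at $v$ is alike to $Z_g$.} \tag{5}$$
Indeed, it agrees away from $v$ with $Z_g=M+\chi_g$ or with $Z_{\bar g}=N-\chi_g$, and its degree at $v$ differs from that vector's by 0 or 2.

Let $f\ne g$ be a non-loose end at $v$. If $f$ is not on $T_g$, then $M_f=N_f$. By the claim, $Z_f=M^*+\chi_f$ or $Z_{\bar f}=N^*-\chi_f$, according as this value is 0 or 1.

If $f$ is on $T_g$, split the trail from $g$ to $\bar g$ at the edge $f\bar f$. Switching one part or the other in $Z_g$ gives an $f$-configuration and an $\bar f$-configuration, whose sum is $Z_g+Z_{\bar g}$. By the choice of $g$, they are $Z_f$ and $Z_{\bar f}$.

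In both cases one of $Z_f,Z_{\bar f}$ is alike to $Z_g$, and agrees with it on the loose ends of $I$ and at all vertices outside $T_g$. This gives (c). Since $I$ is connected, all the $Z_h$ are alike and agree on the loose ends. Each vertex has an integral state in some $Z_h$, and therefore in all of them. This gives (b).

To finish (a), suppose that the trail from $h$ to $\bar h$ passes a vertex $w$ exactly $p\ge3$ times. Consecutive passes delimit $p-1$ closed subtrails. Switching them in $Z_h$ changes the degree of $w$ by amounts $s_1,\dots,s_{p-1}\in\{-2,0,2\}$. Switching the whole trail changes it by an even number $s$ with $|s-\sum_j s_j|\le2$. By symmetry assume $s\ge0$.

The $s_j$ cannot all be $-2$. So one of them is 0, or two cancel, or all equal 2 and $s\ge2$. In each case some nonempty set of subtrails has total change in $[0,s]$. Switching this set in both $Z_h$ and $Z_{\bar h}$ gives another $h$-configuration and another $\bar h$-configuration with the same sum. This contradicts uniqueness, so $T_h$ is a ring. The vector $(Z_h+Z_{\bar h})/2$ costs less than $\gamma$, and it would be a configuration of $I$ if $T_h\notin\mathcal C$. Hence $T_h\in\mathcal C$.

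For (d), let $X$ be the unique optimal configuration, and suppose it differs from the $Z_h$ on a loose end $f$ at $v$. By symmetry, $X_f=1$ and $M_f=N_f=0$. There is a low draft $R$ at $v$ with $c(R)\le\gamma-c_f$. If $X$ is integral at $v$, take $R=X-\chi_f$. Otherwise take $R,R'$ from Lemma 3(b). Then $R'-\chi_f$ is a configuration, so $c(R')\ge\gamma+c_f$ and $c(R)\le\gamma-c_f$.

It follows that the configuration $M^*+\chi_f$ costs at most $\gamma$. It therefore equals $X$, and (5) completes the proof. □

**Lemma 5.** *Every fragment has the exchange property.*

*Proof.* We use induction on $|V_I|+|E_I|$. Let $X,Y$ be the only optimal configurations, differing on at least two loose ends. They differ in only one component of $I$, since otherwise mixing them gives a third optimum. So we may assume that $I$ is connected. After a small perturbation of $c$ within the hyperplane $c(X)=c(Y)$, we may also assume that
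$$\text{every rational vector orthogonal to $c$ is a multiple of $Y-X$.} \tag{6}$$
We use the first of the following cases that applies.

*Case 1: $X$ and $Y$ agree on all edges of $I$.* By mixing again, they differ at only one vertex $v$, on a set $D$ of loose ends.

Suppose $Y-X$ has constant sign on $D$. If the state at $v$ is fractional, or if $|D|\ge3$, then for some $0<j<|D|$ switching any $j$ ends of $D$ in $X$ gives a configuration. The average of these configurations lies on the segment $XY$, so they are all optimal, a contradiction. Thus the state is integral and $|D|=2$, whence $X\sim Y$.

Otherwise choose $f,f'\in D$ with $X_f=0$ and $X_{f'}=1$. Both $X+\chi_f-\chi_{f'}$ and $Y-\chi_f+\chi_{f'}$ are configurations, so both are optimal, and the first equals $Y$. If the state at $v$ is integral, then $X\sim Y$. If it is fractional, take $R,R'$ from Lemma 3(b). Then $R+\chi_f$ and $R'-\chi_{f'}$ are configurations, integral at $v$, with sum $X+Y$. They are further optima, a contradiction.

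*Case 2: $X_e=Y_e\in\{0,1\}$ for some $e\in E_I$.* Pin both ends of $e$ in $I-e$ and apply induction.

*Case 3: some $e=h\bar h\in E_I$ is not critical.* If $\gamma_h+\gamma_{\bar h}>2\gamma$, shift so that both terms exceed $\gamma$. By Lemma 3(b), $X$ and $Y$ are integral on $e$. They are then the only optima of $I-e$, and induction applies.

Otherwise shift so that $\gamma_h=\gamma_{\bar h}=\gamma$. Let $U$ be any optimal $h$-configuration and $U'$ any optimal $\bar h$-configuration. Their sum is consistent on $e$, so its cost is unaffected by the shift, and (6) gives
$$(U+U')/2=X+\theta(Y-X)\quad\text{for some }\theta. \tag{7}$$

Suppose first that $X_e\ne Y_e$. The coordinate $h$ determines $\theta$, so $U$ and $U'$ are unique. If $X_e=\frac12$, then $\theta=0$, and $U$ agrees with $X$ on the loose ends of $I$. Pinning the end of $e$ on which $U$ and $Y$ agree leaves them as the only optima of $I-e$. They differ on at least three loose ends of $I-e$, contrary to induction. The case $Y_e=\frac12$ is symmetric.

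We may therefore assume $X_e=0$ and $Y_e=1$. Pinning $\bar h$ to 0 leaves the optima $X,U$, which differ on $h$. Pinning $h$ to 1 leaves the optima $U,Y$, which differ on $\bar h$. By induction each of these two pairs differs on at most one loose end of $I$. Since $X$ and $Y$ differ on at least two, each pair differs on exactly one, and induction gives $X\sim U\sim Y$.

Now suppose that $X_e=Y_e=\frac12$. By Lemma 3(b), write $X=(U+U')/2$ and $Y=(W+W')/2$, where $U,W$ are $h$-configurations. All four vectors are optimal in $I-e$. By (7), any two optimal $h$-configurations differ by a multiple of $Y-X$. Inspection of a loose end on which $X$ and $Y$ differ shows that $U,W$ are the only ones, and that $W-U=Y-X$. The same holds for $U',W'$. So $I-e$ has exactly these four optima. Pinning and induction give $U\sim W$.

Since $Y-X$ is integral, $X$ and $Y$ have the same ring $K$ through $e$. Let $D$ be the support of $Y-X$. If no end of $D$ is at a vertex of $K$, then $U\sim W$ implies $X\sim Y$. Otherwise let $v$ be a vertex of $K$ with an end in $D$.

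We have $U\sim W\sim W'$, and $U,W'$ differ on the disjoint union of $D$ and the ends of $K$. Some good pairing for $U,W'$ pairs an end of $D$ with an end of $K$ at $v$. Indeed, if two such ends have opposite signs, we may begin with that pair. If not, all signs at $v$ are equal and every pairing there is good.

Switch in $U$ the trail containing this pair. By Lemma 2 the result is optimal. It differs from $U$ both on $D$ and on $K$, so it is $W'$. But $U$ and $W'$ differ on at least four loose ends of $I-e$, while a trail contains at most two. This is a contradiction.

*Case 4: $I$ is critical.* Since Case 1 does not apply, $X_e\ne Y_e$ for some $e=h\bar h\in E_I$. By (6) the cheapest $h$-configuration $Z$ is unique. A small generic perturbation makes $X$ the unique optimum, while $I$ stays critical and $Z$ stays cheapest. By induction Lemma 4 applies, so its part (d) holds for $X$ and $Z$. Likewise it holds for $Y$ and $Z$. As $X$ and $Y$ differ on at least two loose ends, both must satisfy the second alternative of (d). Thus $X\sim Z\sim Y$. □

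We can now show that critical fragments resemble trees. The proof verifies a form of Manning's bottleneck property [9], and then uses the layering partition of a graph, as in Chepoi and Dragan [2].

**Lemma 6.** *If $I$ is critical for a generic cost, then $I$ has a tree-decomposition with all bags in $\mathcal S$, such that every connected subgraph of $I$ with at most $k$ vertices lies in a bag.*

*Proof.* Lemma 4 applies, by Lemma 5. Its part (a) shows that $I\subseteq G_{\mathcal C}$, so it suffices to bound distances in $I$. Put $Z^v=Z_{g(v)}$. By parts (a) and (c), if $uv\in E_I$, then $Z^u$ and $Z^v$ agree at every vertex farther than $k$ from $\{u,v\}$. Consequently, for arbitrary $u$ and $v$, a vertex at which $Z^u$ and $Z^v$ differ is within distance $k$ of every $u$–$v$ path.

We claim that some $u$–$v$ walk $P^*$ has all its vertices within distance $k$ of every $u$–$v$ path. This is clear if $g(u)$ and $g(v)$ belong to the same edge. Otherwise delete these two edges. In the resulting fragment, $Z^u$ and $Z^v$ are alike configurations that differ on exactly two loose ends, one from each deleted edge. Lemma 2 gives a trail between these ends, and $Z^u,Z^v$ differ at all its vertices. Extending it to $u$ and $v$ where necessary gives $P^*$.

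Choose a root, and let layer $i$ consist of the vertices at distance $i$ from it. Put two vertices $u,v$ of layer $i$ in the same *class* if some $u$–$v$ path uses only layers $\ge i$. Every vertex $w$ of $P^*$ is then in a layer $\ge i-k$. It is also within distance $k$ of a vertex $w'$ on a shortest path from the root to $u$ or to $v$. This $w'$ is in a layer $\ge i-2k$, so $w$ is within distance $3k$ of $u$ or of $v$. Since $P^*$ joins $u$ to $v$, their distance is at most $6k+1$.

For a class in layer $i\ge1$, all its neighbours in layer $i-1$ belong to one class, its parent. Taking each class together with its parent as a bag gives a tree-decomposition whose bags have diameter at most $6k+2$.

Now add to each bag all vertices within distance $k-1$ of it. This is still a tree-decomposition, because the old bags meeting a given ball form a subtree. The new bags have diameter at most $8k$, and each connected subgraph with at most $k$ vertices lies in one of them. □

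**Theorem 7.** *For every unit-capacity instance with gaps of length at most one, and every family $\mathcal C$ of rings with at most $k$ vertices each, $\mathcal{GF}(\mathcal C)$ is the convex hull of the $\mathcal C$-free half-factors. In particular its extreme points are 1/2-integral, and their fractional edges form vertex-disjoint rings, none of which belongs to $\mathcal C$.*

*Proof.* One inclusion is Lemma 1. For the other, let $(x,\mu)$ satisfy (1)–(3), and let $x^I$ give each end of a fragment $I$ the value of its edge. We show that $x^I$ is a convex combination of configurations of $I$. The case $I=G$ is the theorem.

Take a counterexample $I$ minimizing $|V_I|+|E_I|$. It is connected, since components can be treated independently. By (1) it is not a single vertex. By strict separation there is a generic cost with $c(x^I)<\gamma$.

Let $e=h\bar h\in E_I$. By minimality, $x^I$ is a convex combination of configurations of $I-e$. Since $x^I$ is consistent on $e$, the $h$-configurations and the $\bar h$-configurations receive equal total weight. All other terms cost at least $\gamma$, so $\gamma_h+\gamma_{\bar h}<2\gamma$. Hence $I$ is critical.

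Take the tree-decomposition of Lemma 6 and glue the distributions along it in the standard way [16]. That is, root the tree and sample the states in each bag $S$ from $\mu_S$, conditioned on the states shared with its parent. By (2) this is well defined, and each bag $S$ has distribution $\mu_S$. The resulting random labelling is consistent on $E_I$, and by (3) its mean is $x^I$.

A piece of this labelling with no fractional loose end is a ring. It cannot belong to $\mathcal C$, for it would then lie in a bag $S$, contrary to the definition of $\Omega_S$. All other pieces can be rounded by Lemma 3(a). Thus $x^I$ is a convex combination of configurations, a contradiction. □

By Lemma 1, $\mathcal C=\emptyset$ gives the Carr–Parekh polytope. The family of all rings gives the integer hull. In graphs of maximum degree three, every ring is a cycle.

## 4 Compactness

Condition (1) has the usual disjunctive formulation (compare [17]):
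$$x|_{\delta(v)}=\sum_{j\in A_v}y^j,\qquad 0\le y^j_e\le\lambda_j,\qquad y^j(\delta(v))=j\lambda_j,\qquad \sum_{j\in A_v}\lambda_j=1 .$$
Suppose that the vertices of $G_{\mathcal C}$ have degree at most $\Delta$ in $G$, where $\Delta\ge2$. Every $S\in\mathcal S$ then lies in a ball of $G_{\mathcal C}$ with at most $\Delta^{8k+1}$ vertices. So $\mathcal{GF}(\mathcal C)$ has a formulation with
$$O\Big(\sum_v|\delta(v)|^2\Big)+|V|\,2^{\Delta^{O(k)}} \tag{8}$$
variables and constraints. For fixed $k$ and $\Delta$ it can be written down in polynomial time.

**Corollary 8.** *Consider unit-capacity instances with gaps of length at most one.*

*(a) For fixed $k$ and $\Delta$, every instance of maximum degree at most $\Delta$ has a 1/2-integral relaxation of size $O(|V|)$, contained in $\mathcal{GF}$, in whose extreme points every fractional component has more than $k$ vertices.*

*(b) For fixed $\varepsilon\in(0,1)$, every instance has a compact 1/2-integral relaxation, contained in $\mathcal{GF}$, whose extreme points have at most $\varepsilon|E|$ fractional components.*

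*Proof.* Let $\mathcal C$ consist of all rings that have at most $k$ vertices, all of degree at most $\Delta$ in $G$. Theorem 7 and (8) give (a).

For (b), take $k=\lceil2/\varepsilon\rceil$ and $\Delta=\lceil4/\varepsilon\rceil$. The rings of an extreme point are vertex-disjoint. At most $|E|/k$ of them have more than $k$ vertices, and at most $2|E|/\Delta$ contain a vertex of degree greater than $\Delta$. □

We turn to the two restrictions. The first lower bound shows that rings cannot be replaced by cycles, even for $k=3$ and $\Delta=4$. It uses Rothvoss's theorem that the perfect matching polytope of $K_n$, for even $n$, has extension complexity $2^{\Omega(n)}$ [13].

**Theorem 9.** *There are arbitrarily large instances of maximum degree four, with every $A_v$ a singleton, with the following property. Let $Q\subseteq\mathcal{GF}$ be a polytope containing all factors. If the fractional edges of each extreme point of $Q$ form vertex-disjoint cycles other than triangles, then $Q$ has extension complexity $2^{\Omega(\sqrt{|V|})}$.*

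*Proof.* Start with $K_n$, for even $n$. Repeatedly split a vertex of degree above three into two vertices, giving two of its edges to one and the rest to the other, and join them by a new path of length two. This preserves perfect matchings and ends with a subcubic graph on $O(n^2)$ vertices. Subdivide each edge by a vertex $w$, and attach a triangle $wpq$ with new vertices $p,q$. Require degree 2 at each such $w$, and degree 1 elsewhere.

The edges of $wpq$ lie on no other cycle, so they are integral in every extreme point $x$ of $Q$. As $x_{wp}=x_{wq}=1-x_{pq}$, the other two edges at $w$ sum to 0 or 2, and so are integral and equal. Thus $Q$ is the convex hull of the factors, and it projects onto the perfect matching polytope of $K_n$. □

The second lower bound shows that the restriction on degrees cannot be dropped, even for $k=5$. Its proof adapts the rectangle argument of Rothvoss [13], which builds on that of Razborov [12]. We use the factorization theorem [17] in this form: if $Q$ has extension complexity $r$, then any matrix of slacks of points of $Q$ in inequalities valid for $Q$ is a sum of at most $r+1$ nonnegative matrices of rank one.

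**Theorem 10.** *Let $G$ be the complete graph on $V_0\cup\{u\}$, where $|V_0|=4m+5$. Require odd degree at $u$ and degree 1 on $V_0$. Let $Q$ be a polytope that contains all factors and whose extreme points are half-factors with no ring on five or fewer vertices. Then $Q$ has extension complexity $2^{\Omega(m)}$.*

*Proof.* For every matching $\pi$ on $V_0$, we claim that $Q$ satisfies
$$\sum_{w\in V_0\setminus V(\pi)}x_{uw}+\sum_{ww'\in\pi}(2-2x_{ww'}-x_{uw}-x_{uw'})\ge1. \tag{9}$$
At an extreme point every term is nonnegative. The sum differs from $x(\delta(u))$ by an integer, so it is an integer. Suppose it is zero. Then $x_{uw}=0$ off $V(\pi)$. For $ww'\in\pi$ we have $x_{uw}=x_{uw'}=1-x_{ww'}$, and no other edge at $w$ or $w'$ is used. So either $u$ has an integral state of even degree, or the ring through $u$ consists of one or two triangles. Both are excluded, which proves (9).

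Every matching $\tau$ on $V_0$ extends to a factor by joining its exposed vertices to $u$. Let $\sigma(\tau,\pi)$ be the slack of this factor in (9). Then $\sigma(\tau,\pi)+1$ counts the vertices of $V_0$ that are either missed by both matchings or covered by different edges in the two. In particular $\sigma\le|V_0|$.

Choose uniformly a partition $\omega$ of $V_0$ into a 5-set $C$, $m$ red pairs and $m$ blue pairs. Let $p$ be a pair in $C$, or let $p=\emptyset$. The matching $\tau_p$ consists of all blue pairs, a uniformly random set of red pairs, and the pair $p$ if $p\neq\emptyset$. Define $\pi_p$ independently, with the colours exchanged. For disjoint pairs $p,q\subset C$,
$$\sigma(\tau_p,\pi_q)=0,\qquad\sigma(\tau_p,\pi_p)=2,\qquad\sigma(\tau_\emptyset,\pi_\emptyset)=4 .$$

Consider a rectangle $\mathcal T\times\Pi$ on which $\sigma>0$. Put $\alpha_p=\Pr[\tau_p\in\mathcal T\mid\omega]$ and $\beta_p=\Pr[\pi_p\in\Pi\mid\omega]$. With $p$ a uniformly random pair in $C$, put $\rho_2=\mathbb E[\alpha_p\beta_p]$ and $\rho_4=\mathbb E[\alpha_\emptyset\beta_\emptyset]$. Let $\epsilon=1/100$ and $\eta=\epsilon\,(1-H(\frac{1+\epsilon}2))>0$, where $H$ is the binary entropy function. We show that
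$$\rho_2\le0.45\,\rho_4+5\cdot2^{-\eta m}. \tag{10}$$

Let $\bar\alpha=(\alpha_p+\alpha_\emptyset)/2$. Call $(\omega,p)$ *$\alpha$-small* if $\bar\alpha<2^{-\eta(m+1)}$. Call it *$\alpha$-biased* if it is not $\alpha$-small and $|\alpha_p-\bar\alpha|>\epsilon\bar\alpha$. Define the same terms for $\beta$. The small choices contribute at most $4\cdot2^{-\eta m}$ to $\rho_2$.

For fixed $\omega$, the pairs $p$ with $\alpha_p\beta_p>0$ pairwise intersect, since $\sigma>0$ on the rectangle. So they number at most four of the ten pairs in $C$. The choices that are neither small nor biased therefore contribute at most $\frac4{10}\big(\frac{1+\epsilon}{1-\epsilon}\big)^2\rho_4\le0.42\,\rho_4$.

To bound the $\alpha$-biased choices, condition on $C\setminus p$, on the blue pairs, and on the set of $m+1$ pairs consisting of $p$ and the red pairs. Then $p$ is uniform among these $m+1$ pairs, and $\beta_p$ is constant. Let $\mathcal A$ be the family of subsets of these pairs that, together with the blue pairs, form a member of $\mathcal T$. Its density is $\bar\alpha$, which is therefore also constant. If it is not small, then $\alpha_p/(2\bar\alpha)$ is the fraction of members of $\mathcal A$ containing $p$, and subadditivity of entropy gives
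$$(1-\eta)(m+1)\le\log_2|\mathcal A|\le\sum_pH\big(\alpha_p/(2\bar\alpha)\big).$$
Hence at most an $\epsilon$ fraction of the $p$ are $\alpha$-biased. They contribute at most $2\epsilon\bar\alpha\beta_p$ to a conditional mean that is at least $(1-\epsilon)^2\bar\alpha\beta_p$. The same holds for $\beta$, so all biased choices together contribute at most $0.05\,\rho_2$. Thus $0.95\,\rho_2\le0.42\,\rho_4+4\cdot2^{-\eta m}$, which implies (10).

Finally, write $\sigma$ as a sum of at most $r+1$ nonnegative matrices of rank one. Each has entries at most $|V_0|$. Taking level sets of its two factors expresses it as a nonnegative combination of rectangles in its support, with total weight at most $|V_0|$. Summing (10) over these rectangles gives
$$2-0.45\cdot4\le5(r+1)\,|V_0|\,2^{-\eta m},$$
so $r\ge2^{\Omega(m)}$. □

## 5 Conclusion

For unit capacities, the Carr–Parekh polytope is the weakest member of a family of 1/2-integral relaxations, one for each set of forbidden rings. These relaxations are compact when the forbidden rings are small and avoid vertices of large degree. By Theorems 9 and 10, no such statement holds with cycles in place of rings, or for all small rings in graphs of unbounded degree.

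The constant in (8) is doubly exponential in $k$, and we do not know whether this is necessary. It also remains open whether $\varepsilon|E|$ in Corollary 8(b) can be improved to $\varepsilon|V|$ for dense graphs, and whether comparable formulations exist for capacities written in binary.
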